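# On Tensor Train Rank Minimization with Small SVDs: The Statistical Price of Scalability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex surrogates of the tensor train (TT) rank require the singular value decomposition (SVD) of very large matrices, and a natural remedy is to decompose only small sketches. We determine how many observations this remedy must cost. Our results cover every convex regularizer that can be written with $M$ semidefinite blocks of order $D$ and any number of auxiliary variables. For order-$K$ tensors of side $I$ and TT rank $R\le D\le I^{\lfloor K/2\rfloor}$, with $M$ polynomial, the best such regularizer needs $RI^K/D$ Gaussian measurements up to logarithmic factors. A similar lower bound holds for completion. For bounded rank and $D\le I$, we find the sample size up to a constant factor whenever $D$ is bounded or $D\ge\log^3M$, even for exponentially large $M$. As a consequence, a constant-factor linear programming approximation of the $I\times I$ semidefinite cone needs size $2^{\Omega(I)}$, which is optimal.

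## 1 Introduction

Tensor train (TT) decomposition [1] describes an order-$K$ tensor with a number of parameters linear in $K$. To estimate such a tensor from few observations, one often minimizes a convex surrogate of its rank. Convexity gives global convergence and adapts to an unknown rank. Its cost is the SVD of an unfolding with $I^{\lfloor K/2\rfloor}$ rows.

Imaizumi, Maehara and Hayashi [2] studied this conflict between statistical efficiency and scalability. They analyzed the Schatten TT norm at a sample size of about $RI^{K/2}$. To scale it, they replaced each unfolding by a small random sketch, so that only small SVDs are needed. Their scalable method also restricts the estimate to the TT format, and thereby gives up convexity.

Two questions remain. First, can a regularizer built from small SVDs be statistically efficient while the problem stays convex? One could use many sketches, overlap them, or couple them through latent variables. Second, how far can a large number of small SVDs substitute for a single large one? For matrices, this is the problem of approximating the semidefinite cone by smaller cones, where the known lower bounds [3, 4] are far from the upper bounds.

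In this paper, we answer the first question negatively and give a nearly complete answer to the second. With $\ell=\log(MDI^K)$, we prove that every regularizer with $M$ blocks of order $D$ needs

$$
n\ \gtrsim\ I^K\min\left\{1,\ \frac{R}{(D+D^{2/3}\ell)\,\ell^{K-2}}\right\}
$$

Gaussian measurements. Cutting one unfolding into small tiles achieves $n\lesssim RI^K/D$. Thus, for polynomial $M$, no design improves on tiling by more than logarithmic factors. A second construction shows that, for bounded rank and $D\le I$, the dependence on $\ell$ is also exact unless $1\ll D\ll\ell^3$. The main tool is a random signed average that is nonnegative on each bounded nonnegative function up to an exponentially small error.

## 2 Preliminaries

### 2.1 Notation

Fix $K\ge2$. Let $\mathcal X=\mathbb R^{I\times\cdots\times I}$ be the space of order-$K$ tensors, and let $N=I^K$. Positive constants $c,C$ depend only on $K$ and may change between occurrences. We always assume that $I$ is sufficiently large in terms of $K$.

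We write $\|\cdot\|_F$, $\|\cdot\|_s$ and $\|\cdot\|$ for the Frobenius, Schatten-1 and operator norms. For a random variable $h$, $\|h\|_p$ is its $L^p$ norm and $h_\pm=\max\{\pm h,0\}$. The tensor $G\in\mathcal X$ has independent standard normal entries, and $W(\mathcal C)=\mathbb E\sup_{X\in\mathcal C}\langle G,X\rangle$ is the Gaussian width. For $u=(u_1,\dots,u_K)\in(\mathbb R^I)^K$, we put $x(u)=u_1\otimes\cdots\otimes u_K$.

### 2.2 Tensor Train Decomposition

Let $Q_k(X)$ be the $I^k\times I^{K-k}$ matrix whose rows are indexed by the first $k$ modes of $X$. We say that $X$ has TT rank at most $R$ if every $Q_k(X)$ has rank at most $R$. In particular, this holds for

$$
X^*=X_1+\cdots+X_R, \tag{1}
$$

where the $X_r$ are independent copies of $x(u)$. We call (1) the *Gaussian ensemble* if the coordinates of $u$ are independent standard normals, and the *sign ensemble* if they are independent uniform signs.

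### 2.3 Tensor Recovery Problem

We observe $Y=\mathfrak X(X^*)+\mathcal E$, where $\mathfrak X$ is linear and $\mathcal E$ is noise. For *Gaussian measurements*, $\mathfrak X$ is an $n\times N$ standard Gaussian matrix. For *completion*, $\mathfrak X$ reveals each entry independently with probability $n/N$. The estimator solves

$$
\min_{X}\ \frac1{2n}\|Y-\mathfrak X(X)\|_F^2+\lambda_n\Omega(X). \tag{2}
$$

The regularizer $\Omega:\mathcal X\to\mathbb R\cup\{\infty\}$ is chosen independently of $X^*$ and $\mathfrak X$. We measure its quality by

$$
\operatorname{err}(X^*)=\sup\left\{\frac{\|X-X^*\|_F}{\|X^*\|_F}:\ \mathfrak X(X)=\mathfrak X(X^*),\ \Omega(X)\le\Omega(X^*)\right\}.
$$

Exact noiseless recovery means $\operatorname{err}(X^*)=0$. Every $X$ in this supremum does at least as well as $X^*$ in (2), whatever the noise and $\lambda_n\ge 0$. Hence $\operatorname{err}(X^*)$ also limits every error bound derived by comparing these two objective values, as the bound for the convex estimator in [2] is.

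## 3 Convex Formulation with Small Blocks

We call $\mathcal C\subset\mathcal X$ a *$(D,M)$-set* if

$$
\mathcal C=\{X:\ \exists z,\ \ L_0(X,z)=0,\ \ L_b(X,z)\succeq0\ \ (b=1,\dots,M)\},
$$

where all the $L_b$ are affine and $L_1,\dots,L_M$ take values in symmetric matrices of order at most $D$. The dimension of $z$, the number of equations and the coefficients are unrestricted. We call $\Omega$ a *$(D,M)$-regularizer* if all its sublevel sets are $(D,M)$-sets. The case $D=1$ is linear programming, and $D=2$ is second-order cone programming.

A matrix $Z$ with $d$ rows and columns $z_j$ satisfies

$$
\|Z\|_s=\min\left\{\frac12\Big(\operatorname{tr}V+\sum_jt_j\Big):\ \begin{pmatrix}V&z_j\\ z_j^T&t_j\end{pmatrix}\succeq0\ \text{ for all }j\right\}. \tag{3}
$$

Therefore sums, maxima and infimal convolutions of Schatten norms of linear sketches with $d$ rows have $D=d+1$. This covers the randomized norm of [2]. It also covers the overlapped Schatten norm, with $d=I$, and the Schatten TT norm, with $d=I^{\lfloor K/2\rfloor}$.

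### 3.1 Blockwise Norms

We use two constructions. The first cuts $Q_{\lfloor K/2\rfloor}(X)$ into square tiles and adds their Schatten norms, as in locally low-rank imaging [5]. The second cuts $X$ into boxes and discretizes the short modes of each box.

**Theorem 1.** *In each case below, there is a regularizer such that the conclusion holds with probability at least $0.9$ over the Gaussian measurements, for every fixed $X^*\neq0$ of TT rank at most $R$.*

*(a) If $2\le D\le I^{\lfloor K/2\rfloor}+1$ and $n\ge CRN/D$, a $(D,3N)$-regularizer gives $\operatorname{err}(X^*)=0$.*

*(b) If $D\le I$ and $N^2\le M\le e^I$, a $(D,M)$-regularizer gives $\operatorname{err}(X^*)\le\varepsilon$ whenever*

$$
n\ge \frac{CR^{2K}}{\varepsilon^2}\cdot\frac{N}{(D+\log M)\log^{K-2}M}.
$$

The proof uses standard width estimates. The rest of the paper shows that these constructions are essentially the best possible. Throughout, we put

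$$
\ell=\log(MDN),\qquad \Gamma=(D+D^{2/3}\ell)\,\ell^{K-2}.
$$

## 4 Signed Averaging with Randomization

A convex set contains the averages of its points. A $(D,M)$-set also contains every *signed* average that keeps its $M$ blocks positive semidefinite. We construct a signed average that points in the direction of $G$, yet is very unlikely to be rejected by a small block.

### 4.1 Randomized Signed Average

Let $u$ be standard Gaussian, and let $P_tf(y)=\mathbb Ef(y+\sqrt t\,\xi)$ be the heat semigroup, where $\xi$ is standard Gaussian. For $j=(j_1,\dots,j_K)$, define

$$
\partial_j=\frac{\partial^K}{\partial u_{1,j_1}\cdots\partial u_{K,j_K}}.
$$

Then $\partial f$ takes values in $\mathcal X$, and $\partial^rf$ in $\mathcal X^{\otimes r}$. Let $H_r(G)\in\mathcal X^{\otimes r}$ be the Hermite tensor, characterized by $\mathbb E[a(G)H_r(G)]=\nabla^rP_1a(0)$ for bounded $a$. For an integer $J$, we define

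$$
\mathcal L_\theta f(G)=\sum_{r=0}^J\binom Jr\Big(\frac\theta J\Big)^r\big\langle H_r(G),\ \partial^rP_1f(0)\big\rangle . \tag{4}
$$

**Theorem 2.** *There is $c_0\in(0,1)$, depending only on $K$, with the following property. Let $J\ge4$ be a power of two, let $0<\theta\le c_0J^{-(K-1)/2}$, and let $f$ be bounded and measurable. Then*

$$
\mathbb E\mathcal L_\theta f=\mathbb Ef,\qquad \mathbb E[G\,\mathcal L_\theta f]=\theta\,\mathbb E[fx],\qquad \operatorname{Var}(\mathcal L_\theta f)\le\theta^2\operatorname{Var}(f). \tag{5}
$$

*If $f\ge0$, then also*

$$
\mathbb E(\mathcal L_\theta f)_-\le(2/e)^J\sup f. \tag{6}
$$

For $K=2$, the operator imitates a Gaussian pair $(u_1,u_2)$ with cross-covariance $\theta G$. Such a pair exists only for $\theta\lesssim I^{-1/2}$, whereas the range of $\theta$ in Theorem 2 does not depend on $I$.

### 4.2 Width of Sets with Small Blocks

Applying Theorem 2 to the quadratic forms of the blocks gives our main geometric result.

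**Theorem 3.** *Let $\mathcal C$ be a $(D,M)$-set with $\mathbb P(x(u)\in\mathcal C)\ge1/50$ for Gaussian $u$. Then, for $0<\theta\le c/\sqrt\Gamma$,*

$$
W\big(\{X\in\mathcal C:\ \|X\|_F\le C(1+\theta\sqrt N)\}\big)\ \ge\ c\,\theta N .
$$

A typical $x(u)$ has norm about $\sqrt N$, so this width is attained by much shorter tensors. That is what yields the factor $R$ below.

## 5 Theoretical Analysis

We now state the lower bounds. All proofs are in the appendices.

### 5.1 Gaussian Measurements

**Theorem 4.** *Let $\Omega$ be a $(D,M)$-regularizer, let $R\le c\sqrt N$, and suppose that*

$$
1\le n\le cN\min\{1,R/\Gamma\}.
$$

*With probability at least $0.9$, a tensor $X^*$ from the Gaussian ensemble satisfies*

$$
\mathbb P_{\mathfrak X}\Big(\operatorname{err}(X^*)\ge\frac1{4R}\Big)\ge1-e^{-3n}.
$$

Theorems 1 and 4 describe the least sample size among all $(D,M)$-regularizers. Assume $M\ge N^2$.

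1. **All ranks.** For $R\le D\le I^{\lfloor K/2\rfloor}$, the sample size for exact recovery is $RI^K/D$, up to a factor $O(\ell^{K-1})$. For even $K$ and polynomial $M$, reaching the sample size $RI^{K/2}$ therefore requires an SVD almost as large as that of the Schatten TT norm.
2. **Matrices.** For $K=2$ and $\max\{R,\ell^3\}\le D\le I$, the sample size for exact recovery is $\Theta(RI^2/D)$. Using as many as $\exp(cD^{1/3})$ blocks gains only a constant factor.
3. **Bounded rank.** Fix $R$ and an accuracy $\varepsilon<1/(4R)$, and let $D\le I$ and $M\le e^I$. If $D=O(1)$ or $D\ge\log^3M$, the sample size is
$$
\Theta\left(\frac{I^K}{(D+\log M)\log^{K-2}M}\right).
$$
In particular, it is $\Theta(I^K/\log^{K-1}M)$ for linear and second-order cone programs. For the remaining $D$, our bounds differ by a factor $O(\log^{2/3}M)$.

These results concern convex problems. They do not contradict the guarantee for TT-RALS in [2], which uses a non-convex constraint and a good initial point. They show that the sketched penalty alone cannot supply such a guarantee.

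### 5.2 Tensor Completion

**Theorem 5.** *Let $\Omega$ be a $(D,M)$-regularizer, let $C\ell^3\le R\le c\sqrt N$, and consider completion with*

$$
n\le cN\min\{1,R/D\}\,\ell^{-K-2}.
$$

*With probability at least $c$, a tensor $X^*$ from the sign ensemble satisfies $\mathbb P_{\mathfrak X}(\operatorname{err}(X^*)\ge1/(4R))\ge0.9$.*

Conversely, the regularizer of Theorem 1(a) splits completion into separate problems on the tiles. When the tiles are incoherent, matrix completion theory [6] recovers them from $RN/D$ entries in total, up to logarithmic factors.

### 5.3 Approximation of the Semidefinite Cone

**Corollary 6.** *Let $\mathcal S$ be the set of positive semidefinite matrices of order $2I$ and trace one. If a $(D,M)$-set $\mathcal C\supset\mathcal S$ of symmetric matrices has $W(\mathcal C)\le\kappa W(\mathcal S)$, then*

$$
D+D^{2/3}\log(MDI^2)\ge cI/\kappa^2 .
$$

*In particular, for each fixed $\kappa$ there is $c'>0$ such that, for large $I$, $D\le c'I$ implies $M\ge\exp(c'I/D^{2/3})$.*

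The hypothesis holds if $\mathcal C$ lies in a $\kappa$-fold dilate of $\mathcal S$. For bounded $D$ the exponent is optimal, since polytopes with $e^{O(I)}$ facets approximate $\mathcal S$ within a constant factor [7].

## 6 Related Work

Mu et al. [8] proved that the overlapped Schatten norm needs order $RI^{K-1}$ Gaussian measurements, and proposed a square unfolding instead. Their lower bound concerns sums of given norms. Theorem 4 shows that, up to logarithms, the small order of the blocks already forces this sample size. Chandrasekaran and Jordan [9] proposed studying such computational and statistical tradeoffs through the geometry of convex relaxations.

The closest results are those of Fawzi [3] for polytopes and Song and Parrilo [4] for general $D$. For constant $\kappa$, they give $\log M\gtrsim\min\{I^{1/3},\sqrt{I/D}\}$ under the width hypothesis, and $\log M\gtrsim\min\{\sqrt I,I/D\}$ under the dilation hypothesis. Song and Parrilo asked whether these bounds are tight, and suggested using higher moments. Corollary 6 shows that neither is tight. Our use of hypercontractivity to bound low-degree coefficients follows these two papers.

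Lower bounds on the total size of semidefinite relaxations were proved by Lee et al. [10] and were recently made exponential [11, 12]. A bound on total size cannot give our tradeoff, because the matrix Schatten norm has a semidefinite representation of linear size. The idea of testing a relaxation with signed averages comes from this literature, and Brown-Cohen and Raghavendra [13] used it for linear programs on random instances. The new ingredients here are the operator (4), the multiscale proof of (6), and the passage from scalars to blocks. Table 1 compares the bounds.

| Result | Scope | Lower bound |
|---|---|---|
| Mu et al. [8] | overlapped Schatten norm | $RI^{K-1}$ |
| Fawzi [3] | $K=2$, $R=1$, $D=1$ | $I^2/\ell^3$ |
| Song and Parrilo [4] | $K=2$, $R=1$ | $I^2/((D+\ell)\ell^2)$ |
| **Theorem 4** | $K=2$ | $RI^2/(D+D^{2/3}\ell)$ |
| **Theorem 4** | any $K$ | $RI^K/((D+D^{2/3}\ell)\ell^{K-2})$ |

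*Table 1: Lower bounds on the number of Gaussian measurements, each capped at $I^K$. The entries for [3, 4] are their bounds on the squared width of a relaxation of $\mathcal S$.*

## 7 Conclusion

We quantified the statistical cost of small SVDs in convex TT rank minimization. Up to logarithmic factors, the best sample size is inversely proportional to the order of the blocks, and tiling one unfolding attains it. For bounded rank, we also determined the value of additional blocks in two regimes.

Two gaps remain. We expect that $D+D^{2/3}\ell$ can be replaced by $D+\ell$ for every $D$, but we have not proved this. The completion bound loses further logarithmic factors and requires a polylogarithmic rank.

## Appendix A: Proof of Theorem 1

**(a)** Put $d=D-1$. Cut $Q_{\lfloor K/2\rfloor}(X)$ into at most $4N/d^2$ tiles with at most $d$ rows and $d$ columns, and let $\Omega$ be the sum of their Schatten norms. By (3), this is a $(D,3N)$-regularizer.

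By [14], exact recovery holds with probability $0.9$ once $n\ge C(1+\delta)$, where $\delta$ is the expected squared distance from $G$ to any fixed positive multiple of the subdifferential of $\Omega$ at $X^*$. Take the multiple $2\sqrt d$. Each tile of $X^*$ has rank at most $R$, so its tangent space contributes at most $2Rd+4Rd$ to $\delta$. The orthogonal complement contributes at most

$$
d\,\mathbb E(\|G_{\rm tile}\|-2\sqrt d)_+^2\le2d.
$$

Hence $\delta\le32RN/d$.

**(b)** Put $b=\lfloor\log M/(4K)\rfloor$ and $a=\max\{b,D-1\}$. Cut the tensor into $T\le2^KN/(a^2b^{K-2})$ boxes of shape $a\times a\times b\times\cdots\times b$, padding with zeros. Let $\mathcal N$ be a $1/2$-net of the unit sphere of $\mathbb R^b$ with at most $5^b$ points. Its convex hull contains the ball of radius $1/2$.

If $a=b$, take as atoms the tensors $v_1\otimes\cdots\otimes v_K$ with $v_k\in\mathcal N$. If $a>b$, take $Z\otimes v_3\otimes\cdots\otimes v_K$ with $\|Z\|_s\le1$ and $v_k\in\mathcal N$. Let $\Omega$ be the sum, over the boxes, of the gauge of the convex hull of the atoms. It uses at most $2^KN5^{Kb}+1\le M$ blocks of order at most $D$.

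A unit rank-one box has gauge at most $2^K$. Each box of $X^*$ has all mode ranks at most $R^2$, so it has at most $R^{2K}$ nonzero coefficients in suitable orthonormal bases. Therefore $\Omega(X^*)\le(2R)^K\sqrt T\|X^*\|_F$.

The largest inner product of a Gaussian box with a unit rank-one tensor has mean at most $C\sqrt a$, by a net argument. By Gaussian concentration, the same bound holds for the maximum over all boxes, since $a\ge c\log N$. Thus the sublevel set at $X^*$ has width at most $CR^K\sqrt{Ta}\,\|X^*\|_F$.

The $M^*$ bound [15] states that $\mathbb E\operatorname{diam}(\mathcal C\cap\ker\mathfrak X)\le CW(\mathcal C)/\sqrt n$ for bounded $\mathcal C$. Apply it to the sublevel set translated by $-X^*$, and use Markov's inequality. ∎

## Appendix B: Proof of Theorem 2

Parseval's identity for Hermite expansions, applied jointly or mode by mode, gives

$$
\sum_{r\ge0}\frac{t^r}{r!}\|\nabla^rP_tf\|_F^2=P_t(f^2),\qquad
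\sum_{r\ge0}\Big(\frac{t^r}{r!}\Big)^K\|\partial^rP_tf\|_F^2\le P_t(f^2). \tag{7}
$$

We use two further classical facts.

- *Hypercontractivity* [16]. A polynomial $Q$ of degree $r$ in Gaussian or sign variables satisfies $\|Q\|_p\le(p-1)^{r/2}\|Q\|_2$ for $p\ge2$, and $\|Q\|_2\le e^r\|Q\|_1$.
- *Grothendieck's inequality* [17]. Suppose that a bilinear form $\Lambda$ on bounded measurable functions satisfies $|\Lambda(v,v')|\le S$ whenever $|v|,|v'|\le1$. Then $|\sum_j\Lambda(v_j,v'_j)|\le2S$ whenever $\sum_jv_j^2\le1$ and $\sum_j(v'_j)^2\le1$ pointwise.

The first two identities in (5) come from the terms $r=0,1$ of (4). For the third, orthogonality gives

$$
\operatorname{Var}(\mathcal L_\theta f)\le\sum_{r=1}^J\theta^{2r}(r!)^{K-1}\,\frac{\|\partial^rP_1f(0)\|_F^2}{(r!)^K}.
$$

Since $r!\le J^{r-1}$ and $\theta^2J^{K-1}\le1$, we have $\theta^{2r}(r!)^{K-1}\le\theta^2$. The variance bound now follows from (7).

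To prove (6), we split a smoothed function into layers. A layer that uses up more smoothing time has an exponentially smaller height. Put $q=\log_2J-1$ and

$$
s_i=2^i/J\quad(0\le i\le q),\qquad h_0=1,\qquad h_i=e^{-2^{i+1}}\quad(1\le i\le q).
$$

Then $s_q=1/2$ and $h_q=e^{-J}$. The numbers $\epsilon_i=h_ie^{Js_i}$ satisfy $\sum_i\epsilon_i\le3$.

**Lemma 7.** *Let $0\le f\le1$ on a Euclidean space of any dimension. There are smooth functions $0\le f_i\le h_i$ and $0\le\tilde f_i\le2h_i$, and numbers $\gamma_i\in[0,2]$, such that for $t\ge1/2$,*

$$
P_tf=\sum_{i=0}^qP_{t-s_i}f_i,\qquad
\sum_{i=0}^qP_{t-s_i}\tilde f_i=\sum_{i=0}^q\gamma_iP_{t-s_i}f_i+e^{-J}, \tag{8}
$$

*and, pointwise,*

$$
\|\nabla^rf_i\|_F\le CJ^{r/2}\tilde f_i\qquad(1\le r\le K). \tag{9}
$$

*Proof.* We may assume that $f$ is not zero almost everywhere. Set $F_0=P_{s_0}f$. For $i<q$, set

$$
f_i=\frac{F_i^2}{F_i+h_{i+1}},\qquad
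F_{i+1}=P_{s_{i+1}-s_i}(F_i-f_i),\qquad
\tilde f_i=f_i+\sqrt{h_{i+1}}\,F_i .
$$

Finally, set $f_q=F_q$ and $\tilde f_q=h_q$.

Since $0<F_i-f_i\le h_{i+1}$, we have $0<f_i\le F_i\le h_i$. Telescoping gives $P_{t-s_i}F_i=\sum_{i'\ge i}P_{t-s_{i'}}f_{i'}$. This proves (8), because $\sum_{i<q}\sqrt{h_{i+1}}\le1$.

For $i=q$, (9) follows from (7). For $i<q$, write $F=F_i=P_\tau g$, where $0\le g\le1$ and $\tau\ge s_i/2$. At each point $y$, there is a polynomial $Q$ of degree $r$ with $\|Q\|_2=1$ such that

$$
\sqrt{\tau^r/r!}\,\|\nabla^rF(y)\|_F=\mathbb E[g(y+\sqrt\tau\xi)Q(\xi)]\le F(y)^{1-1/p}(p-1)^{r/2}.
$$

Here we used Hölder's inequality and hypercontractivity. Taking $p=1+\log(e/F(y))$ yields

$$
\|\nabla^rF\|_F\le CF\,\big(\tau^{-1}\log(e/F)\big)^{r/2}.
$$

With $h=h_{i+1}$, the function $\varphi(y)=y^2/(y+h)$ satisfies $y^k|\varphi^{(k)}(y)|\le2\,k!\,\varphi(y)$ for $y>0$. The chain rule therefore gives

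$$
\|\nabla^rf_i\|_F\le Cf_i\,\big(\tau^{-1}\log(e/F)\big)^{r/2}.
$$

Where $F\ge h^2$, we have $\tau^{-1}\log(e/F)\le18J$, and (9) follows. Where $F<h^2$, we have $f_i\le F^{3/2}$, so that

$$
f_i\log^{r/2}(e/F)\le CF^{5/4}\le C\sqrt h\,F.
$$

Since $\tau^{-1}\le2J$, (9) holds there as well. ∎

We return to (6). For bounded functions $a$ on $\mathcal X$ and $f$ on $(\mathbb R^I)^K$, define

$$
\Lambda_d^{t,t'}(a,f)=\sum_{r=0}^d\binom dr\eta^r\big\langle\nabla^rP_ta(0),\ \partial^rP_{t'}f(0)\big\rangle,
\qquad 0<\eta\le cJ^{-(K+1)/2}.
$$

We claim that for $0\le d\le J$, $t,t'\in[1/2,2]$ and $0\le a,f\le1$,

$$
\Lambda_d^{t,t'}(a,f)\ \ge\ -2^d\,e^{-J(\min\{t,t'\}-1)}. \tag{10}
$$

**Step 1. Set up the induction.** By (7), the $r$-th inner product is at most $(2J)^{r(K+1)/2}$ in absolute value. For small $c$, it follows that

$$
|\Lambda_d^{t,t'}(a,f)|\le2^d. \tag{11}
$$

This proves (10) when $\min\{t,t'\}\le1$. The case $d=0$ is clear. Assume (10) for some $d<J$, let $t,t'>1$, and put

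$$
\Lambda=\Lambda_d^{t,t'}(a,f),\qquad \beta=2^de^{-J(\min\{t,t'\}-1)},\qquad \Lambda_{ii'}=\Lambda_d^{t-s_i,\,t'-s_{i'}}.
$$

The induction hypothesis gives

$$
\Lambda_{ii'}(v,v')\ge-\beta\epsilon_i\epsilon_{i'}\qquad\text{if }\ 0\le v\le h_i,\ \ 0\le v'\le h_{i'}. \tag{12}
$$

Apply Lemma 7 to both $a$ and $f$. Pascal's rule and (8) give

$$
\Lambda_{d+1}^{t,t'}(a,f)=\Lambda+\eta\sum_{i,i'}\sum_j\Lambda_{ii'}(\nabla_ja_i,\ \partial_jf_{i'}). \tag{13}
$$

**Step 2. Bound one pair of layers.** Suppose that $|v|\le\tilde a_i$ and $|v'|\le\tilde f_{i'}$. Apply (12), after scaling, to the pairs $(\tilde a_i+v,\tilde f_{i'}-v')$ and $(\tilde a_i-v,\tilde f_{i'}+v')$, and add the results. Doing the same with $-v$ gives

$$
|\Lambda_{ii'}(v,v')|\le\Lambda_{ii'}(\tilde a_i,\tilde f_{i'})+16\beta\epsilon_i\epsilon_{i'}.
$$

Now apply Grothendieck's inequality to the form $(v,v')\mapsto\Lambda_{ii'}(\tilde a_iv,\tilde f_{i'}v')$. By (9),

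$$
\Big|\sum_j\Lambda_{ii'}(\nabla_ja_i,\partial_jf_{i'})\Big|
\le C_1J^{(K+1)/2}\Big(\Lambda_{ii'}(\tilde a_i,\tilde f_{i'})+16\beta\epsilon_i\epsilon_{i'}\Big), \tag{14}
$$

where $C_1$ depends only on $K$.

**Step 3. Sum over the layers.** Let $\lambda_{ii'}=\Lambda_{ii'}(a_i,f_{i'})$, so that $\sum_{i,i'}\lambda_{ii'}=\Lambda$. We use the second identity in (8). The function $\sum_i\gamma_iP_{1/2-s_i}a_i$ lies in $[0,2]$, and so does its analogue for $f$. Hence, by (11), the terms involving the constant $e^{-J}$ contribute at most $5\cdot2^de^{-J}\le5\beta$. Therefore

$$
\sum_{i,i'}\Lambda_{ii'}(\tilde a_i,\tilde f_{i'})
\le4\Lambda-\sum_{i,i'}(4-\gamma_i\gamma_{i'})\lambda_{ii'}+5\beta
\le4\Lambda+41\beta.
$$

The last step uses (12) and $\sum_i\epsilon_i\le3$.

**Step 4. Combine the bounds.** Choose $c$ so that $\alpha:=C_1\eta J^{(K+1)/2}\le1/185$. By (13), (14), Step 3 and $\Lambda\ge-\beta$,

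$$
\Lambda_{d+1}^{t,t'}(a,f)\ge(1-4\alpha)\Lambda-185\alpha\beta\ge-2\beta.
$$

This proves (10).

Finally, take $d=J$, $t=t'=2$ and $\eta=2^{(K+1)/2}\theta/J$, and apply (10) to $a(\cdot/\sqrt2)$ and $f(\cdot/\sqrt2)$. The result is

$$
\mathbb E[a(G)\,\mathcal L_\theta f(G)]\ge-(2/e)^J.
$$

Choosing $a$ to be the indicator of $\{\mathcal L_\theta f<0\}$ gives (6). ∎

## Appendix C: Proofs of Theorem 3 and Corollary 6

The coefficients of the blocks are arbitrary, so we first remove outliers. The weights below are those of a robust scatter estimator [18].

**Lemma 8.** *Let $\mathcal C$ be a $(D,M)$-set and let $x=x(u)$ be random. There are a weight $w(u)\in[0,1]$ with $\mathbb Ew\ge\mathbb P(x\in\mathcal C)-2/N$, and bounded matrix functions $B_1,\dots,B_M$ of order at most $D$, such that $wx$ is bounded and*

$$
0\preceq B_b(u)\preceq e^\ell\,\mathbb EB_b .
$$

*Moreover, every linear functional $\nu$ on bounded measurable functions satisfies*

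$$
\nu(w)>0\ \text{ and }\ \nu(B_b)\succeq0\ \text{ for all }b\quad\Longrightarrow\quad \nu(wx)/\nu(w)\in\mathcal C. \tag{15}
$$

*Proof.* For $x\in\mathcal C$, let $z(x)$ be the feasible $z$ of least norm. This choice is semialgebraic, hence measurable. Choose an event of probability at least $\mathbb P(x\in\mathcal C)-1/N$ on which $x\in\mathcal C$ and $(x,z(x))$ is bounded. On this event, let $L$ be the block-diagonal matrix with blocks $L_b(x,z(x))$, $b\geq1$. Elsewhere let $L=0$.

For $\Sigma\succ0$ and $\delta>0$, define

$$
w_\Sigma=\frac1{1+e^{-\ell}\operatorname{tr}(\Sigma^{-1}L)},\qquad
\Phi(\Sigma)=\mathbb E[w_\Sigma L]+\delta\,\mathrm{Id}.
$$

The map $\Phi$ is continuous and monotone. Its iterates from $\mathbb EL+\delta\,\mathrm{Id}$ decrease to a fixed point $\Sigma_\delta$, which is monotone in $\delta$. At $\Sigma=\Sigma_\delta$,

$$
\mathbb E(1-w_\Sigma)=e^{-\ell}\operatorname{tr}\big(\Sigma^{-1}\mathbb E[w_\Sigma L]\big)\le e^{-\ell}MD=1/N,
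\qquad w_\Sigma L\preceq e^\ell\,\Sigma .
$$

Let $w$ be the decreasing limit of these weights as $\delta\downarrow0$, set to zero off the chosen event. Let $B_b$ be the blocks of $wL$. Both bounds pass to the limit. Since the constraints are affine, $\nu(wz)/\nu(w)$ witnesses (15). ∎

Next we pass from scalars to blocks. The point is that one negative eigenvalue produces a set of negative directions whose measure is controlled by the *average* eigenvalue. Let $J$ be the power of two in $[12\ell,24\ell)$, and put $\theta_0=c_0J^{-(K-1)/2}$.

**Lemma 9.** *Let $B(u)$ have order at most $D$, with $0\preceq B\preceq e^\ell\,\mathbb EB$. If $\rho>0$ and $\rho^{-2}\ge72(D/\ell+D^{2/3})$, then*

$$
\mathbb P\big(\mathcal L_{\rho\theta_0}B\not\succeq-\mathbb EB\big)\le2e^{-\ell}.
$$

*Proof.* Restrict to the range of $\mathbb EB$ and normalize, so that $\mathbb EB=\mathrm{Id}$ in dimension $d\le D$. Put $Z=\mathcal L_{\rho\theta_0}B$. By (4), $Z=T_\rho\mathcal L_{\theta_0}B$, where $T_\rho$ is the Ornstein–Uhlenbeck operator in $G$. This operator preserves positivity, and Nelson's inequality [16] states that

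$$
\|T_\rho h\|_{1+\epsilon/\rho^2}\le\|h\|_{1+\epsilon}. \tag{16}
$$

If $0\le f\le e^\ell$ and $\mathbb Ef=1$, Theorem 2 shows that $h=\mathcal L_{\theta_0}f$ satisfies $\|h_-\|_1\le e^{-2.6\ell}$, $\|h\|_1\le2$ and $\|h\|_2\le e^{\ell/2}$. By interpolation,

$$
\|h_-\|_{4/3}\le e^{-\ell},\qquad \|h\|_{1+\rho}\le2e^{\rho\ell}.
$$

Take $f=\psi^TB\psi$ for a fixed unit vector $\psi$. Since $(T_\rho h)_-\le T_\rho(h_-)$, (16) and Markov's inequality give

$$
\mathbb P(\psi^TZ\psi\le-1/2)\le(2e^{-\ell})^{1+1/(3\rho^2)}\le e^{-\ell/(6\rho^2)}. \tag{17}
$$

Taking $f=\operatorname{tr}B/d$ and $\lambda=2e^{2\rho\ell}$ similarly gives

$$
\mathbb P(\operatorname{tr}Z>\lambda d)\le e^{-\rho\ell(1+1/\rho)}\le e^{-\ell}.
$$

Now suppose that $\operatorname{tr}Z\le\lambda d$ and that the least eigenvalue of $Z$ is $-a\le-1$, with unit eigenvector $v$. We claim that $\psi^TZ\psi\le-1/2$ on a fraction at least $\frac12(12\sqrt\lambda)^{-d}$ of the unit sphere.

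This is clear for $d=1$. Otherwise, write a uniform unit vector as $\psi=v\cos\phi+\zeta\sin\phi$, where $\zeta$ is uniform on the sphere of $v^\perp$ and independent of $\phi$. Then

$$
\psi^TZ\psi=-a+\sin^2\phi\cdot\zeta^T(Z+a\,\mathrm{Id})\zeta .
$$

The last quadratic form is nonnegative and has mean at most $2(\lambda+a)\le4\lambda a$. So it is at most $8\lambda a$ with probability at least $1/2$. A spherical cap of Euclidean radius $\varrho\le1$ has measure at least $(\varrho/3)^d$. Hence $\sin^2\phi\le1/(16\lambda)$ with probability at least $(12\sqrt\lambda)^{-d}$, which proves the claim.

Averaging (17) over $\psi$ now yields

$$
\mathbb P(Z\not\succeq-\mathrm{Id})\le e^{-\ell}+\exp\Big(4D+\rho\ell D-\frac{\ell}{6\rho^2}\Big).
$$

By the assumption on $\rho$, the quantity $\ell/(18\rho^2)$ is at least each of $4D$, $\rho\ell D$ and $\ell$. ∎

**Proof of Theorem 3.** Apply Lemma 8, so that $\mathbb Ew\ge1/100$. By (15), the point $x_0=\mathbb E[wx]/\mathbb Ew$ lies in $\mathcal C$. The entries of $x$ are orthonormal in $L^2$, so $\|x_0\|_F^2\le1/\mathbb Ew$ by Bessel's inequality.

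Put $V(G)=\mathcal L_\theta[w(x-x_0)]$. By (5),

$$
\mathbb E\|V\|_F^2\le\theta^2N,\qquad
\mathbb E\langle G,V\rangle=\theta\,\mathbb E\big[w\|x-x_0\|_F^2\big]\ge\theta\big(\mathbb E[w\|x\|_F^2]-1\big)\ge c_1\theta N .
$$

The last step holds because $\|x\|_F^2\ge2^{-K}N$ with probability tending to one as $I$ grows.

Let $\kappa=\mathcal L_\theta w/\mathbb Ew$. Let $\mathcal A$ be the event that $\kappa\le2$, that $\|V\|_F\le C_2\theta\sqrt N$, and that $\mathcal L_\theta B_b\succeq-\mathbb EB_b$ for every $b$. Lemma 9 applies because $\theta\le c/\sqrt\Gamma$. Together with Chebyshev's inequality, it gives

$$
\mathbb P(\mathcal A^c)\le100\theta^2+C_2^{-2}+2/N.
$$

On $\mathcal A$, apply (15) to $\nu=\mathcal L_\theta+(3-\kappa)\mathbb E$, for which $\nu(w)=3\mathbb Ew$. We obtain

$$
x_0+V/(3\mathbb Ew)\in\mathcal C.
$$

This point and $x_0$ both have norm at most $C(1+\theta\sqrt N)$. Use the former on $\mathcal A$ and the latter on $\mathcal A^c$. By Hölder's inequality, the width in question is at least

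$$
\tfrac13\mathbb E\big[\mathbf 1_{\mathcal A}\langle G,V\rangle\big]\ge\tfrac13\big(c_1-2\,\mathbb P(\mathcal A^c)^{1/4}\big)\theta N\ge c\theta N,
$$

provided that $C_2$ is large and $c$ is small. ∎

**Proof of Corollary 6.** Let $\pi$ extract the upper right $I\times I$ block. The convex set $\pi\mathcal S$ contains $0$ and every matrix $u_1u_2^T/(\|u_1\|_F^2+\|u_2\|_F^2)$. Hence the $(D,M)$-set $4I\,\pi\mathcal C$ contains $x(u)$ with probability at least $1/2$. Theorem 3 with $K=2$ gives

$$
cI^2/\sqrt\Gamma\le4I\,W(\pi\mathcal C)\le4I\kappa W(\mathcal S)\le C\kappa I^{3/2}.
$$

This is the first assertion. The second follows because $I/D^{2/3}\ge I^{1/3}$ dominates $\log(DI^2)$. ∎

## Appendix D: Proof of Theorem 4

**Step 1. Resample one component.** This step applies to both ensembles. Define the $(D,M)$-sets

$$
\mathcal C_r=\{X:\ \Omega(X^*-X_r+X)\le\Omega(X^*)\},
$$

and let $q_r$ be the probability that a fresh copy of $x(u)$ lies in $\mathcal C_r$. Given the other components, $q_r$ is the distribution function of $\Omega(X^*)$ evaluated at $\Omega(X^*)$. Therefore

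$$
\mathbb P(q_r<t)\le t\qquad(0\le t\le1). \tag{18}
$$

Consider the Gram matrix $(\langle X_r,X_{r'}\rangle/N)_{r,r'}$. Its diagonal lies in $[3/4,5/4]$ with probability tending to one, and its off-diagonal part has expected squared Frobenius norm at most $R^2/N$. So its eigenvalues lie in $[1/2,2]$, except with probability $16R^2/N+o(1)$. In that case, for every nonempty index set $\mathcal R$, the average $\bar X=|\mathcal R|^{-1}\sum_{r\in\mathcal R}X_r$ satisfies

$$
\frac N{2R}\le\|\bar X\|_F^2\le\frac{2N}{|\mathcal R|},\qquad \|X^*\|_F^2\le2RN. \tag{19}
$$

**Step 2. Build a wide set of descent directions.** Let $\mathcal R=\{r:q_r\ge1/50\}$. By (18) and Markov's inequality, $|\mathcal R|\ge R/2$ with probability at least $0.96$. Fix $X^*$ with this property and (19). Such tensors have probability at least $0.9$.

Take $\theta=c\min\{\Gamma^{-1/2},R^{-1/2}\}$. Let $\mathcal C_r'$ be the part of $\mathcal C_r$ inside the ball of Theorem 3. For small $c$, the radius of this ball is at most $\|\bar X\|_F/2$. Consider the convex set

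$$
\mathcal D=\frac1{|\mathcal R|}\sum_{r\in\mathcal R}\mathcal C_r'-\bar X.
$$

Since the sublevel set is convex, $\Omega(X^*+\Delta)\le\Omega(X^*)$ for every $\Delta\in\mathcal D$. By (19),

$$
\frac{\|X^*\|_F}{4R}\le\|\Delta\|_F\le3\sqrt{N/R}\qquad(\Delta\in\mathcal D). \tag{20}
$$

Width is additive under Minkowski sums, so $W(\mathcal D)\ge c\theta N$. Put $n_*=N\min\{1,R/\Gamma\}$ and $\mathcal D_1=\{\Delta/\|\Delta\|_F:\Delta\in\mathcal D\}$. Then

$$
W(\mathcal D_1)\ge\frac{W(\mathcal D)}{3\sqrt{N/R}}-1\ge c_2\sqrt{n_*}-1,
$$

where the $1$ bounds the expected negative part of the supremum.

**Step 3. Intersect with the kernel.** Gordon's comparison inequality [19] gives

$$
\mathbb E\min_{\|y\|_F=1}\ \sup_{\Delta\in\mathcal D_1}\langle y,\mathfrak X(\Delta)\rangle\ge W(\mathcal D_1)-\sqrt n.
$$

If $1\le n\le cn_*$, the right side is at least $3\sqrt n$. The quantity inside the expectation is $1$-Lipschitz in $\mathfrak X$, so it is positive with probability at least $1-e^{-3n}$. On this event, no hyperplane separates $0$ from the convex set $\mathfrak X(\mathcal D)$. Hence some $\Delta\in\mathcal D$ has $\mathfrak X(\Delta)=0$, and (20) completes the proof. ∎

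## Appendix E: Proof of Theorem 5

Here $u$ is a uniform sign vector, and $\epsilon=e^{-4K}/18$. Since we must interpolate the observed entries exactly, we use a first-order signed average with exactly matched moments.

**Lemma 10.** *Let $\mathcal C$ be a $(D,M)$-set with $\mathbb P(x\in\mathcal C)\ge1-\epsilon$. There are symmetric matrices $B_{b,j}$ of order at most $D$, indexed by blocks $b$ and entries $j$, such that for all $y\in\mathcal X$,*

$$
\|B_{b,j}\|\le1,\qquad
\Big\|\sum_jy_jB_{b,j}\Big\|\le C\ell^{K/2}\|y\|_F,\qquad
\Big\|\sum_jB_{b,j}^2\Big\|\le CD\ell^K. \tag{21}
$$

*Moreover, $y\in\mathcal C$ whenever $\|\sum_jy_jB_{b,j}\|\le1$ for every $b$.*

*Proof.* Take $w$ and $B_b$ from Lemma 8, so that $\mathbb E(1-w)\le2\epsilon$. For a polynomial $Q$ of degree at most $2K$, hypercontractivity gives

$$
\mathbb E[(1-w)|Q|]\le\sqrt{2\epsilon}\,\|Q\|_2\le\|Q\|_1/3.
$$

Thus $|\mathbb E[(1-w)Q]|\le\frac12\mathbb E[w|Q|]$. By the Hahn–Banach theorem, there is a function $\phi$ with values in $[1/2,3/2]$ such that $\mathbb E[\phi wQ]=\mathbb EQ$ for all such $Q$.

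Normalize $\phi B_b$ on the range of its mean. This gives $\tilde B_b$ with $\mathbb E\tilde B_b=\mathrm{Id}$ and $0\preceq\tilde B_b\preceq3e^\ell\,\mathrm{Id}$. Put $B_{b,j}=\mathbb E[x_j\tilde B_b]$.

The functional $\nu(f)=\mathbb E[\phi f\,(1+\langle y,x\rangle)]$ satisfies $\nu(w)=1$ and $\nu(wx)=y$. After normalization, $\nu(B_b)$ becomes $\mathrm{Id}+\sum_jy_jB_{b,j}$. So (15) gives the last assertion.

The first bound in (21) holds because $|x_j|=1$. For a unit vector $\psi$, the function $f=\psi^T\tilde B_b\psi$ has mean one and lies in $[0,3e^\ell]$. Hölder's inequality and hypercontractivity give

$$
|\mathbb E[f\langle y,x\rangle]|\le(3e^\ell)^{1/(\ell+1)}\ell^{K/2}\|y\|_F,
$$

which is the second bound. For the third, write $\psi^T\sum_jB_{b,j}^2\psi=\sum_a\sum_j(e_a^TB_{b,j}\psi)^2$, where $e_a$ runs over the standard basis. By the second bound, each of the at most $D$ inner sums is at most $C\ell^K$. ∎

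**Step 1. Select the components.** With $\mathcal C_r$ and $q_r$ as in Appendix D, let $\mathcal R=\{r:q_r\ge1-\epsilon\}$. By (18), $\mathbb E|\mathcal R|\ge\epsilon R$. Hence $|\mathcal R|\ge\epsilon R/2$ with probability at least $\epsilon/2$.

Since $\mathcal R$ depends on the components, we need a bound that holds for all index sets at once. Let $\operatorname{sh}_t$ denote entrywise soft thresholding, with $t=4\sqrt{R\log N}$. Every index set $\mathcal R'$ satisfies

$$
\Big\|\operatorname{sh}_t\Big(\sum_{r\in\mathcal R'}X_r\Big)\Big\|_F\le\Xi:=\sup_{\|z\|_F\le1}\Big[\sum_{r=1}^R|\langle z,X_r\rangle|-t\sum_j|z_j|\Big].
$$

We have $\mathbb E|\langle z,X_r\rangle|\le1$. Apply symmetrization and then the contraction principle [20], whose proof allows an additive function of $z$. With independent signs $\sigma_r$, we obtain

$$
\mathbb E\,\Xi\le R+2\,\mathbb E\Big\|\operatorname{sh}_{t/2}\Big(\sum_r\sigma_rX_r\Big)\Big\|_F\le R+4R/\sqrt N\le2R.
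$$

Indeed, the thresholded tensor has norm at most $R\sqrt N$, and by Hoeffding's inequality it is nonzero with probability at most $2/N$.

Consequently, with probability at least $\epsilon/4$, we have $|\mathcal R|\ge\epsilon R/2$, $\Xi\le16R/\epsilon$ and (19). Fix such an $X^*$. Then

$$
\bar X=U+V,\qquad \max_j|U_j|\le C\sqrt{\ell/R},\qquad \|V\|_F\le C.
$$

**Step 2. Interpolate the observations.** Let $p=n/N$, and let $\omega_j$ indicate that entry $j$ is observed. Put

$$
\xi_j=\frac{\omega_j-p}{1-p},\qquad y_j=\xi_j\bar X_j .
$$

The $\xi_j$ are independent and centered, with $|\xi_j|\le1$ and variance at most $2p$.

Apply Lemma 10 to each $\mathcal C_r$ with $r\in\mathcal R$. By the matrix Bernstein inequality [21] and a union bound, all of the at most $RM$ resulting blocks satisfy

$$
\Big\|\sum_j\xi_jU_jB_{b,j}\Big\|\le C\sqrt{\ell/R}\,\Big(\sqrt{pD\ell^{K+1}}+\ell\Big)
$$

with probability at least $1-1/N$. With probability at least $0.99$, we also have $\sum_j\xi_j^2V_j^2\le Cp$. In that case, (21) gives

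$$
\Big\|\sum_j\xi_jV_jB_{b,j}\Big\|\le C\sqrt{p\ell^K}.
$$

Under the assumptions of the theorem, both bounds are at most $1/2$. Thus $y\in\mathcal C_r$ for every $r\in\mathcal R$.

Averaging over $\mathcal R$ shows that $X=X^*-\bar X+y$ satisfies $\Omega(X)\le\Omega(X^*)$. The difference $X-X^*$ vanishes on the observed entries and equals $-\bar X_j/(1-p)$ on the others. By Markov's inequality, its squared norm is at least $\|\bar X\|_F^2/2$ with probability at least $1-2p$. By (19), we then have $\|X-X^*\|_F\ge\|X^*\|_F/(4R)$. The three failure probabilities sum to less than $0.1$. ∎
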